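# A Short Proof of the Global Convergence of Softmax Policy Gradient with Linear Function Approximation in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient with linear function approximation (Lin-SPG) is a basic model of policy optimization with shared parameters. For stochastic bandits, Lin et al. (2025) gave a condition on the features under which Lin-SPG converges almost surely to the optimal policy for every constant learning rate. We prove this theorem in about a page. We write the iterate exactly as a combination of differences of feature vectors, with one scalar coefficient for each pair of actions. The strong law for martingales controls each coefficient without reference to the features or the learning rate, and a short deterministic induction finishes the proof. No exploration lemma, concentration inequality or Lyapunov function is needed. The proof allows a weaker feature condition and unbounded rewards, and it also gives the $O(\ln(T)/T)$ rate for the average suboptimality with an explicit constant.

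**Keywords:** Softmax Policy Gradient, Log-Linear Policies, Stochastic Bandits, Almost-Sure Convergence, Martingale Strong Law

## 1 Introduction

Policy gradient (PG) methods such as REINFORCE (Williams, 1992) improve a parameterized policy by gradient ascent on its expected reward. For softmax policies this objective is not concave, even in a bandit, so convergence to the optimal policy requires a dedicated argument.

The *tabular* setting, with one parameter per action, is well understood. Agarwal et al. (2021) and Mei et al. (2020) treated exact gradients. With sampled rewards, Mei et al. (2023) proved almost-sure convergence for small constant learning rates, and Mei et al. (2024) for all constant learning rates. Robertson et al. (2025) extended the latter result to tied rewards and finite-horizon Markov decision processes. Jia and Ouyang (2026) proved its analogue for a diffusion model of the tabular algorithm by a Lyapunov argument.

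Under *linear function approximation*, the logits are coupled through the features and convergence can fail. Lin et al. (2025) found a feature condition that prevents this. Their main theorem (Section 6.1 of that paper) states that, under this condition, stochastic Lin-SPG with any constant learning rate converges almost surely to the optimal policy. Its proof takes six lemmas, on top of a Freedman-type inequality and the extended Borel–Cantelli lemma. Much of that work concerns which actions are sampled infinitely often. This leads to the following question:

> *Can the global convergence of Lin-SPG be proved without analyzing how it explores?*

We show that it can, and make the following contributions.

**Contribution 1:** In Section 3, we prove a deterministic convergence criterion (Lemma 1). It settles the exact setting for every constant learning rate.

**Contribution 2:** In Sections 4.2 and 4.3, we show that almost every stochastic trajectory meets the same criterion (Lemma 3). The two lemmas prove the main theorem of Lin et al. (2025) under weaker hypotheses (Theorem 4). The only outside result used is the convergence of $L^2$-bounded martingales.

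**Contribution 3:** In Section 4.4, a few more lines recover their $O(\ln(T)/T)$ rate. Our leading constant is deterministic and does not involve the reward gaps.

## 2 Problem Formulation

There are $K\ge2$ actions, with mean rewards $r\in\mathbb R^K$ and feature vectors $\phi_1,\dots,\phi_K\in\mathbb R^d$, which form the rows of a matrix $\phi$. The goal is to maximize $\langle\pi_\theta,r\rangle$ over the log-linear policies
$$
\pi_\theta(a)=\frac{\exp\langle\phi_a,\theta\rangle}{\sum_{b=1}^K\exp\langle\phi_b,\theta\rangle},\qquad\theta\in\mathbb R^d .
$$

**Assumption 1 (Distinct Mean Rewards).** The mean rewards are distinct. We label the actions so that $r(1)>r(2)>\dots>r(K)$.

**Assumption 2 (Feature Condition).** Whenever $i<j$ and $i<k$,
$$
\langle\phi_i-\phi_j,\ \phi_1-\phi_k\rangle\ge0,
$$
and the inequality is strict if $i=1$.

Lin et al. (2025, Section 4.2) also require strictness when $j=k$, and they take $d\le K$. We need neither. The tabular features $\phi=\mathbf I_K$ satisfy Assumption 2.

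**Notation.** Let $\Delta_{ij}:=r(i)-r(j)$ and
$$
\kappa:=\min_{j,k\ge2}\langle\phi_1-\phi_j,\phi_1-\phi_k\rangle>0 .
$$
Given parameters $\theta_1,\theta_2,\dots$, write $\pi_t:=\pi_{\theta_t}$. The suboptimality gap $\delta_t:=r(1)-\langle\pi_t,r\rangle=\sum_{j\ge2}\Delta_{1j}\pi_t(j)$ satisfies
$$
\Delta_{12}\,(1-\pi_t(1))\le\delta_t\le\Delta_{1K}\,(1-\pi_t(1)). \tag{1}
$$
The *progress* of a pair $i<j$, and the total progress of the optimal action, are
$$
P_t(i,j):=\Delta_{ij}\sum_{s<t}\pi_s(i)\,\pi_s(j),\qquad V_t:=\sum_{j\ge2}P_t(1,j)=\sum_{s<t}\pi_s(1)\,\delta_s .
$$
In particular, $V_1=0$ and $0\le V_{t+1}-V_t\le\Delta_{1K}$.

## 3 Global Convergence: Exact Setting

We begin with known mean rewards. The key lemma is stated with enough slack to be reused when the rewards are sampled.

### 3.1 Lin-SPG in the Exact Setting

> **Algorithm 1** (exact Lin-SPG). Given $\theta_1\in\mathbb R^d$ and $\eta>0$, for $t=1,2,\dots$ set
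> $$\theta_{t+1}=\theta_t+\eta\,\phi^\top\big(\mathrm{diag}(\pi_t)-\pi_t\pi_t^\top\big)\,r .$$

The increment equals $\eta\sum_{i,j}\pi_t(i)\pi_t(j)\,r(i)\,(\phi_i-\phi_j)$. Grouping $(i,j)$ with $(j,i)$ and summing over time gives
$$
\theta_t=\theta_1+\eta\sum_{i<j}P_t(i,j)\,(\phi_i-\phi_j). \tag{2}
$$

### 3.2 Guarantee of Global Convergence

Convergence only requires the coefficients in (2) to be roughly right.

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $\eta>0$, and put $c:=\eta\kappa/2$. Let $(\theta_t)_{t\ge1}$ be any sequence in $\mathbb R^d$. Suppose there are real numbers $S_t(i,j)$ and $B\ge0$ such that, for all $t\geq 1$,*
$$
\theta_t=\theta_1+\eta\sum_{i<j}S_t(i,j)\,(\phi_i-\phi_j), \tag{3}
$$
$$
|S_t(i,j)-P_t(i,j)|\le\tfrac12P_t(i,j)+B\qquad\text{for all } i<j. \tag{4}
$$
*Then, for every action $k\ge2$:*

*(i) there is a finite $B_k$ such that $\pi_t(k)/\pi_t(1)\le B_k\,e^{-cV_t}$ for all $t$;*

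*(ii) $\sum_{t}\pi_t(k)\,\delta_t<\infty$.*

*Consequently, $\sum_t(1-\pi_t(1))^2<\infty$, and so $\pi_t(1)\to1$.*

*Proof sketch.* Take the inner product of (3) with $\phi_1-\phi_k$. The pairs containing action $1$ contribute at least $cV_t$, up to a constant. Only pairs containing an action worse than $k$ can have a negative feature inner product, and (ii) for those actions bounds their contribution. This gives (i) for $k$. Then (ii) for $k$ follows because $e^{-cv}$ is integrable on $[0,\infty)$. Appendix A contains the full proof.

By (2), Lemma 1 applies to Algorithm 1 with $S=P$ and $B=0$. This proves the following.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\pi_t(1)\to1$ for every $\theta_1\in\mathbb R^d$ and every $\eta>0$.*

The corresponding theorem of Lin et al. (2025, Section 4.2) additionally assumes a small learning rate and a direction $w$ for which $\phi w$ is ordered like $r$.

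## 4 Global Convergence: Stochastic Setting

We state the algorithm in Section 4.1 and verify (3) and (4) for it in Section 4.2. Convergence and its rate follow in Sections 4.3 and 4.4.

### 4.1 Lin-SPG in the Stochastic Setting

> **Algorithm 2** (stochastic Lin-SPG). Given $\theta_1\in\mathbb R^d$ and $\eta>0$, for $t=1,2,\dots$ draw $a_t\sim\pi_t$, observe a reward $R_t$, and set
> $$\theta_{t+1}=\theta_t+\eta\,R_t\sum_{b=1}^K\pi_t(b)\,(\phi_{a_t}-\phi_b).$$

Lin et al. (2025) write this update as Algorithm 1 with $r$ replaced by $\hat r_t(a)=\mathbb 1\{a=a_t\}R_t/\pi_t(a)$. The two forms agree because $(\mathrm{diag}(\pi_t)-\pi_t\pi_t^\top)\hat r_t=R_t(e_{a_t}-\pi_t)$.

Let $\mathcal F_t$ be the history before round $t$, and let $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$. We assume that, for some constant $\sigma>0$,
$$
\mathbb E[R_t\mid\mathcal F_t,a_t]=r(a_t),\qquad\mathbb E[R_t^2\mid\mathcal F_t,a_t]\le\sigma^2 . \tag{5}
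$$
Rewards in $[-R_{\max},R_{\max}]$, as in Lin et al. (2025), satisfy (5) with $\sigma=R_{\max}$. Gaussian rewards are also allowed.

### 4.2 Decomposition of the Stochastic Process

Each update moves $\theta_t$ along differences of feature vectors. For $i<j$, we record the total movement along $\phi_i-\phi_j$:
$$
X_s(i,j):=R_s\big(\mathbb 1\{a_s=i\}\,\pi_s(j)-\mathbb 1\{a_s=j\}\,\pi_s(i)\big),\qquad S_t(i,j):=\sum_{s<t}X_s(i,j).
$$

**Lemma 3.** *Under Assumption 1 and (5), the iterates of Algorithm 2 satisfy (3) with these coefficients. Almost surely, they also satisfy (4) for some finite random $B$.*

*Proof sketch.* Equation (3) is the update regrouped by pairs. The increment $X_s(i,j)$ has conditional mean $\Delta_{ij}\pi_s(i)\pi_s(j)$ and conditional variance at most $\sigma^2\pi_s(i)\pi_s(j)$. The accumulated variance is therefore at most a constant times the progress, and the martingale strong law gives (4). Appendix B.1 contains the full proof.

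Neither the features nor the learning rate enter these moment bounds. This is why $\eta$ can be arbitrary.

### 4.3 Guarantee of Global Convergence

**Theorem 4 (Main Theorem).** *Under Assumptions 1 and 2 and the reward model (5), for every $\theta_1\in\mathbb R^d$ and every constant $\eta>0$, Algorithm 2 almost surely satisfies*
$$
\sum_{t=1}^\infty(1-\pi_t(1))^2<\infty,\qquad\text{and hence}\qquad\lim_{t\to\infty}\pi_t(1)=1 .
$$

*Proof.* By Lemma 3, almost every trajectory satisfies the hypotheses of Lemma 1. ∎

Theorem 4 contains both almost-sure convergence theorems of Lin et al. (2025): the one for small learning rates (their Section 5.3) and the one for arbitrary learning rates (their Section 6.1). With $\phi=\mathbf I_K$, it gives Theorem 2 of Mei et al. (2024).

From Lin et al. (2025) we keep the expansion of the *expected* update over pairs, and the split of the pairs according to whether $i<k$. We also keep the induction from the worst action upward, which goes back to Mei et al. (2024). Those inductions show that probability ratios diverge, so they must first show that enough progress accumulates. In Lin et al. (2025), this means proving that two actions are sampled infinitely often, that the optimal action is also sampled infinitely often, and, by an upcrossing argument, that the favorable progress is infinite. Our induction shows instead that a series converges. It is valid whether or not $V_t$ diverges, so all three steps disappear.

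The closest argument in spirit is that of Jia and Ouyang (2026, Section 2.2) for the tabular diffusion. They already treat the influence of worse actions as an integrable perturbation and work with finite occupation integrals, which is the role played here by Lemma 1(ii). To control the noise, they raise each probability ratio to a power tuned to the learning rate, bound its generator by a second-order computation, and apply an integrating-factor supermartingale lemma. Lemma 3 replaces these steps. It expands the *random iterate itself* over pairs, so the noise is removed before anything is exponentiated. This is also why a second moment of the rewards suffices.

### 4.4 Rate of Convergence

**Theorem 5.** *Under the hypotheses of Theorem 4, there is almost surely a finite random $B'$ such that, for all $T\ge1$,*
$$
\frac1T\sum_{t=1}^T\big(r(1)-\langle\pi_t,r\rangle\big)\le\frac{2}{\eta\kappa}\cdot\frac{\ln T}{T}+\frac{B'}{T}.
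$$

*Proof sketch.* By Lemma 1(ii), the cumulative suboptimality exceeds $V_{T+1}$ by a bounded amount. By Lemma 1(i), $e^{cV_t}$ has bounded increments. Appendix B.2 contains the full proof.

This implies the bound of Lin et al. (2025, Section 6.2): in their notation, take $\tau=1$, $C=KR_{\max}\eta\kappa$ and $C'$ sufficiently large. The same split of the cumulative suboptimality appears in Jia and Ouyang (2026), and Liu et al. (2026) use an exponential potential to obtain such a rate for tabular policies. The bound holds along trajectories and not in expectation. For large learning rates, the expected regret can be polynomial in $T$ (Baudry et al., 2025).

## 5 Conclusions and Future Work

The global convergence of Lin-SPG follows from a law of large numbers for each pair of actions and one deterministic induction. The same two steps cover exact and stochastic gradients, all constant learning rates, and the rate of the average suboptimality. We have not revisited two secondary results of Lin et al. (2025) that rest on different hypotheses: their three-armed warm-up and their conditional $O(1/T)$ bound in expectation.

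A natural next step is to allow tied rewards, where the coefficient of a tied pair has noise but no progress. Another is to look for a pairwise decomposition in Markov decision processes.

## References

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98), 2021.

D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, and P. Rebeschini. Does stochastic gradient really succeed for bandits? In *NeurIPS*, 2025.

Y. Jia and D. Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593, 2026.

M. Q. Lin, J. Mei, M. Aghaei, M. Lu, B. Dai, A. Agarwal, D. Schuurmans, C. Szepesvári, and S. Vaswani. Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155, 2025.

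Z. Liu, Y. Meng, Z. Zhao, X. Liu, and Y. Chen. Shared actors need not share critics: Effects of value mismatch in parallel reinforcement learning. arXiv:2608.26481, 2026.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

J. Mei, Z. Zhong, B. Dai, A. Agarwal, C. Szepesvári, and D. Schuurmans. Stochastic gradient succeeds for bandits. In *ICML*, 2023.

J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, and D. Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. In *NeurIPS*, 2024.

S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, and J. Mei. REINFORCE converges to optimal policies with any learning rate. In *NeurIPS*, 2025.

D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.

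## Appendix A. Proofs of Section 3

**Proof of Lemma 1.** We prove (i) and (ii) for $k=K,K-1,\dots,2$ in turn. Fix $k$, and assume (ii) for every action $j>k$. For $k=K$ there is nothing to assume. By (3),
$$
\ln\frac{\pi_t(1)}{\pi_t(k)}=\langle\theta_1,\phi_1-\phi_k\rangle+\eta\sum_{i<j}g_{ij}\,S_t(i,j),\qquad g_{ij}:=\langle\phi_i-\phi_j,\phi_1-\phi_k\rangle .
$$
We bound each term from below using (4) and Assumption 2.

- If $i=1$, then $g_{1j}\ge\kappa$, so $g_{1j}S_t(1,j)\ge\frac\kappa2P_t(1,j)-g_{1j}B$.
- If $1<i<k$, then $g_{ij}\ge0$, so $g_{ij}S_t(i,j)\ge-g_{ij}B$.
- If $i\ge k$, then $j>k$, and $\pi_s(i)\le\delta_s/\Delta_{12}$ by (1). Thus $P_t(i,j)\le\frac{\Delta_{ij}}{\Delta_{12}}\sum_{s=1}^\infty\pi_s(j)\delta_s$, which is finite by (ii) for $j$. By (4), $S_t(i,j)$ is bounded in $t$.

Adding these bounds shows that $\ln(\pi_t(1)/\pi_t(k))-cV_t$ is bounded below in $t$. This is (i).

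Next, $\pi_t(1)\delta_t=V_{t+1}-V_t$, and $V_t\ge v-\Delta_{1K}$ for every $v\in[V_t,V_{t+1}]$. Therefore (i) gives
$$
\sum_t\pi_t(k)\,\delta_t\le B_k\sum_te^{-cV_t}\,(V_{t+1}-V_t)\le B_k\,e^{c\Delta_{1K}}\int_0^\infty e^{-cv}\,dv<\infty .
$$
This is (ii), and the induction is complete. Finally, by (1),
$$
\Delta_{12}\sum_t(1-\pi_t(1))^2\le\sum_t(1-\pi_t(1))\,\delta_t=\sum_{k\ge2}\sum_t\pi_t(k)\,\delta_t<\infty .\qquad∎
$$

## Appendix B. Proofs of Section 4

### B.1 Decomposition of the Stochastic Process

**Proof of Lemma 3.** The increment $X_s(i,j)$ vanishes unless $a_s\in\{i,j\}$. For $b\ne a_s$, the pair $\{a_s,b\}$ contributes $R_s\pi_s(b)(\phi_{a_s}-\phi_b)$ to $\sum_{i<j}X_s(i,j)(\phi_i-\phi_j)$, whichever of the two indices is smaller. This sum therefore equals $(\theta_{s+1}-\theta_s)/\eta$. Summing over $s<t$ proves (3).

Now fix $i<j$. By (5),
$$
\mathbb E_s[X_s(i,j)]=\Delta_{ij}\,\pi_s(i)\pi_s(j),
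$$
$$
\mathbb E_s[X_s(i,j)^2]\le\sigma^2\big(\pi_s(i)\pi_s(j)^2+\pi_s(j)\pi_s(i)^2\big)\le\sigma^2\,\pi_s(i)\pi_s(j).
$$
Hence $M_t:=S_t(i,j)-P_t(i,j)$ is a square-integrable martingale whose predictable variation satisfies $\langle M\rangle_t\le\sigma^2P_t(i,j)/\Delta_{ij}$. Lemma 6 below, with $\varepsilon=\Delta_{ij}/(2\sigma^2)$, shows that $\sup_t\big(|M_t|-\frac12P_t(i,j)\big)$ is finite almost surely. Taking $B$ to be the largest of these finitely many suprema proves (4). ∎

### B.2 Rate of Convergence

**Proof of Theorem 5.** Fix a trajectory to which Lemma 1 applies. By (1) and Lemma 1(i),
$$
V_{t+1}-V_t\le\delta_t\le\Delta_{1K}\sum_{k\ge2}\pi_t(k)\le A\,e^{-cV_t},\qquad A:=\Delta_{1K}\sum_{k\ge2}B_k .
$$
By the mean value theorem,
$$
e^{cV_{t+1}}-e^{cV_t}\le c\,e^{cV_{t+1}}(V_{t+1}-V_t)\le cA\,e^{c\Delta_{1K}}=:A' .
$$
Summing over $t\le T$ gives $e^{cV_{T+1}}\le1+A'T\le(1+A')T$. Therefore
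$$
\sum_{t=1}^T\delta_t=V_{T+1}+\sum_{k\ge2}\sum_{t=1}^T\pi_t(k)\delta_t\le\frac{\ln T}{c}+\frac{\ln(1+A')}{c}+\sum_{k\ge2}\sum_{t=1}^\infty\pi_t(k)\delta_t .
$$
Let $B'$ be the sum of the last two terms, which is finite by Lemma 1(ii). Dividing by $T$ and recalling $c=\eta\kappa/2$ completes the proof. ∎

### B.3 Technical Tools

The following is a form of the textbook strong law for martingales (Williams, 1991, Sections 12.13–12.14). We include its standard proof.

**Lemma 6 (Martingale Strong Law).** *Let $(M_t)_{t\ge1}$ be a martingale with $M_1=0$ and $\mathbb E[M_t^2]<\infty$ for every $t$. Put $\langle M\rangle_t:=\sum_{s<t}\mathbb E_s[(M_{s+1}-M_s)^2]$. Then, for every $\varepsilon>0$, almost surely $\sup_t\big(|M_t|-\varepsilon\langle M\rangle_t\big)<\infty$.*

*Proof.* Let $b_t:=1+\langle M\rangle_t$. Since $b_{s+1}$ is $\mathcal F_s$-measurable, $N_t:=\sum_{s<t}(M_{s+1}-M_s)/b_{s+1}$ is a martingale, and
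$$
\mathbb E[N_t^2]=\mathbb E\sum_{s<t}\frac{b_{s+1}-b_s}{b_{s+1}^2}\le\mathbb E\sum_{s<t}\Big(\frac1{b_s}-\frac1{b_{s+1}}\Big)\le1 .
$$
Being bounded in $L^2$, it converges almost surely. So there is a finite random $\tau$ with $|N_t-N_s|\le\varepsilon$ for all $t\ge s\ge\tau$. Summation by parts gives
$$
M_t=N_t+\sum_{s<t}(b_{s+1}-b_s)(N_t-N_s).
$$
The summands with $s\ge\tau$ total at most $\varepsilon\langle M\rangle_t$ in absolute value. The remaining terms are finitely many, and each is bounded in $t$. ∎
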